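\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\K{\mathbb{K}}
\newcommand\cO{\mathcal{O}}
\newcommand\cN{\mathcal{N}}
\newcommand\cS{\mathcal{S}}
\newcommand\cV{\mathcal{V}}
\newcommand\cA{\mathcal{A}}
\newcommand\cX{\mathcal{X}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bR{\mathbf{R}}
\newcommand\bB{\mathbf{B}}
\newcommand\Id{\mathrm{Id}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\Tmax{T_{\max}}
\newcommand\loc{\mathrm{loc}}
\DeclareMathOperator\diag{diag}
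\DeclareMathOperator\lc{lc}

\title{The minimal null control time of some 1D linear hyperbolic balance laws with an arbitrary number of boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a method for the minimal null control time of 1D strictly hyperbolic linear systems with any number of one-sided boundary controls. It applies to smooth coefficients under a rank condition, and to all systems with constant speeds and entire internal coupling. Under the Fattorini--Hautus test, which is necessary, it reduces the problem exactly to one without internal coupling. We solve the reduced problem for a single control, and for any number of controls when the travel times are commensurate. For constant coefficients and no reflection at the controlled end, we deduce that the Fattorini--Hautus test alone characterizes null controllability in large time. We also show that, with one control missing, the minimal time can grow linearly with the order of vanishing of the coupling at the boundary.
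\end{abstract}

\noindent\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Reduced number of controls

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 93B25

\tableofcontents

\section{Introduction}

\subsection{Problem description}

This article concerns the time needed to bring a one-dimensional (1D) hyperbolic system to rest when its incoming components cannot all be actuated. The system is
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=Ry_+(t,1)+Bu(t),\qquad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x),
\end{dcases}
\end{equation}
for $t\in(0,T)$ and $x\in(0,1)$. The matrices $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ and $M=(m_{ij})$ are real and of class $C^\infty$ on $[0,1]$, and
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_{m+p},\qquad m,p\geq1,\quad m+p=n.
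\end{equation}
We write $y_-$ for the first $m$ components of $y$ and $y_+$ for the others. The control $u$ has $q\geq1$ components. The matrices $Q\in\R^{p\times m}$, $R\in\R^{m\times p}$ and $B\in\R^{m\times q}$ are arbitrary. The \emph{uncoupled system} is system \eqref{syst} with $M$ replaced by its diagonal part.

For $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^q$, the method of characteristics gives a unique solution in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$, depending continuously on the data (see e.g. \cite{Rus78,BC16}).

\begin{definition}
System \eqref{syst} is null controllable in time $T$ if each $y^0\in L^2(0,1)^n$ is driven to $y(T,\cdot)=0$ by some $u\in L^2(0,T)^q$. The infimum of such times is the minimal null control time $\Tinf\in[0,+\infty]$.
\end{definition}

The travel times are
$$T_i=\int_0^1\frac{dx}{|\lambda_i(x)|},\qquad \Tmax=\max_iT_i.$$
They satisfy $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_n$. We shall also need the usual spectral condition.

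\begin{definition}
The Fattorini--Hautus test (FH) holds if, for every $s\in\C$, the only solution $\chi:[0,1]\to\C^{1\times n}$ to
\begin{equation}\label{adj}
\chi'=\chi\Lambda^{-1}(s-M),\qquad \chi_-(0)+\chi_+(0)Q=0,\qquad \chi_+(1)+\chi_-(1)R=0,
\end{equation}
such that $\chi_-(1)B=0$ is $\chi=0$.
\end{definition}

The solutions to \eqref{adj} describe the eigenfunctions of the adjoint generator, and
\begin{equation}\label{green}
\frac{d}{dt}\int_0^1\chi\Lambda^{-1}y\,dx=s\int_0^1\chi\Lambda^{-1}y\,dx-\chi_-(1)Bu.
\end{equation}
Thus (FH) is necessary for $\Tinf<+\infty$.

\subsection{Literature}

Most of what is known about $\Tinf$ concerns the case $R=0$, $B=\Id_m$, in which all the incoming components at $x=1$ are controlled. A recent survey is \cite{HO26b}.

\begin{itemize}
\item Russell \cite{Rus78} proved that $\Tinf\leq T_m+T_{m+1}$ in this case, and Weck \cite{Wec82} computed $\Tinf$ for $M=0$. Coron and Nguyen \cite{CN19,CN21} improved Russell's bound for generic $Q$. Hu and Olive computed $\Tinf$ for $Q$ of full row rank \cite{HO21} and found its extreme values with respect to $M$ \cite{HO22}. Some rank deficient cases are solved in \cite{HO26a,HOX26}.

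\item Our starting point is the method of Hu and Olive in \cite{HO25}. They raise the rank of $Q$ by eliminations and differentiations, which involve the derivatives of $M$ at $x=0$. When this process terminates, $\Tinf$ is the minimal time of an uncoupled system with a new boundary matrix. The number of differentiations does not appear in the final formula.
\end{itemize}

For general $R$ and $B$, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS23} obtained criteria for the approximate and exact controllability of uncoupled systems. For exact controllability, compact perturbations can be handled by compactness--uniqueness and (FH), see \cite{DO18}. Null controllability is not stable in this way, as Section \ref{sect example} illustrates. We do not know of an earlier determination of $\Tinf$ for a general class of coupled systems with arbitrary $B$.

We extend the approach of \cite{HO25} to all $R$ and $B$. We assume either that $\Lambda$ is constant and $M$ is entire, or that a rank condition holds, which plays the role of the termination assumption of \cite{HO25}. These are assumptions (A1) and (A2) in Section \ref{sect main}. The results are as follows.

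\begin{itemize}
\item An algebraic procedure either shows that $\Tinf=+\infty$, or produces a number $\Theta$ and $q$ terminal constraints for the uncoupled system. In the second case, if (FH) holds,
$$\Tinf=\max\{\Theta,T_\rho\},$$
where $T_\rho$ is the minimal time of the uncoupled system under these constraints (Theorem \ref{main}). No arithmetic condition on the speeds is needed.

\item Whenever $\Tinf$ is finite,
$$\max\{\Theta,L/q\}\leq\Tinf\leq\max\{\Theta,L\},$$
for an explicit $L\leq T_1+\cdots+T_n$ (Theorem \ref{bounds}). This gives $\Tinf$ if $q=1$ or $\Theta\geq L$. For commensurate travel times and any $q$, the time $T_\rho$ is found by finite-dimensional linear algebra (Proposition \ref{comm}).

\item A system with constant coefficients is null controllable in some time if, and only if, (FH) holds and the uncoupled system is null controllable in some time. For $R=0$, (FH) alone suffices (Theorem \ref{const}).

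\item For a class of $m+1$ systems with $m-1$ controls, we express $\Tinf$ through orders of vanishing at the boundary (Proposition \ref{m1}). Each differentiation now costs one round trip. In particular, there is no analogue of Russell's bound, even among null controllable $3\times3$ systems with fixed constant speeds and small polynomial $M$ (Proposition \ref{example}).
\end{itemize}

We do not decide whether the infimum is attained. Nor do we give a closed formula for $T_\rho$ in general when $q\geq2$ and the travel times are incommensurate. That question already arises for $M=0$.

Several ideas are borrowed. The expansion in Section \ref{sect series} goes back to Birkhoff \cite{Bir08}. Lemma \ref{kernel} solves a form of the backstepping kernel equations beyond the usual triangle, as was done for constant coefficients in \cite{HO26a}. Proposition \ref{compact} is a variant of the compactness--uniqueness argument of \cite{CN21}. Lemma \ref{reduction} is modelled on the construction of minimal bases \cite{For75}. The parametrization of trajectories by free functions comes from the algebraic theory of delay systems, see e.g. \cite{WM10}. Finally, Theorem \ref{const} has a classical analogue for retarded equations \cite{OP88}.

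\paragraph{Organization of the paper.}
Section \ref{sect prelim} rewrites the problem as a delay system. The method and the main theorem are in Section \ref{sect method}. Section \ref{sect reduced} studies the reduced problem, and Section \ref{sect app} contains the applications.

\section{Preliminary results}\label{sect prelim}

\subsection{Boundary series}\label{sect series}

Let $\cO=\R[[h]]$ be the ring of formal power series and $\K=\R((h))$ its field of fractions. The variable $h$ will stand for $\partial_t^{-1}$. The \emph{order} of a series is its lowest exponent, with $+\infty$ for the zero series. For objects depending on $h$, the subscript $0$ denotes the value at $h=0$.

There is a unique formal series $P(x)=\sum_{k\geq0}P_k(x)h^k$ of smooth $n\times n$ matrices whose entries satisfy
\begin{equation}\label{WKB}
\lambda_iP_{ij}'+h^{-1}\Bigl(1-\frac{\lambda_i}{\lambda_j}\Bigr)P_{ij}=(MP)_{ij},\qquad P_{jj}(0)=1.
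\end{equation}
Indeed, $P_0(x)=\diag(\exp\int_0^xm_{jj}/\lambda_j)$. The off-diagonal part of $P_{k+1}$ is determined by $P_k$, and its diagonal part then solves a linear ODE. Write
$$\begin{pmatrix}\Id_m&-R\end{pmatrix}P(1)=\begin{pmatrix}E_-&-F_-\end{pmatrix},\qquad
\begin{pmatrix}-Q&\Id_p\end{pmatrix}P(0)=\begin{pmatrix}-F_+&E_+\end{pmatrix}.$$
The square blocks $E_\pm$ are invertible over $\cO$, and we set
\begin{equation}\label{bseries}
\bQ=E_+^{-1}F_+,\qquad \bR=E_-^{-1}F_-,\qquad \bB=E_-^{-1}B.
\end{equation}

A second variable $z$ will represent delays. Let $\Gamma=\Z T_1+\cdots+\Z T_n$. For a commutative ring $\mathcal R$, let $\cN(\mathcal R)$ be the ring of series
$$f=\sum_{\tau\in\Gamma}f_\tau z^\tau,\qquad f_\tau\in\mathcal R,$$
having finitely many nonzero terms with $\tau>c$, for every $c\in\R$. We put $\cN=\cN(\cO)$. For a nonzero series or matrix of series, $\deg f$ is the largest exponent of $z$ that occurs, and $\lc f$ is the corresponding coefficient. We put $\deg0=-\infty$. By a Neumann series, a square matrix $f$ with invertible $\lc f$ has an inverse of degree $-\deg f$. The units of $\cN$ are exactly the series whose leading coefficient has order zero.

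With $Z=\diag(z^{T_1},\ldots,z^{T_n})=\diag(Z_-,Z_+)$, the central object of the paper is
\begin{equation}\label{defH}
H=\begin{pmatrix}Z_-^{-1}&-\bR&-\bB\\-\bQ&Z_+^{-1}&0\end{pmatrix}\in\cN^{n\times(n+q)}.
\end{equation}
Note that $\deg H\leq0$. The determinant $\Delta$ of its first $n$ columns has lowest term $z^{-T_1-\cdots-T_n}$. Hence $\Delta_0\neq0$, and $H$ has rank $n$.

\subsection{Equivalent delay system}

We now turn these series into operators. Since we want $y$ to vanish after time $T$, we integrate from the future. Functions defined on an interval are always extended by zero.

Let $\cV$ be the space of $f\in L^2_\loc(\R)$ that vanish for large $t$. Let $\cS$ be the commutative ring of operators $c+k\star$ on $\cV$, where $c\in\R$, $k\in C^\infty((-\infty,0])$ and
$$(k\star f)(t)=-\int_t^{+\infty}k(t-r)f(r)\,dr.$$
We identify $h$ with $1\star$. Then $\partial_th=\Id$ and $k\star=h\,(k(0)+k'\star)$. The following facts follow from this identity, Borel's lemma and the Volterra resolvent series.
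\begin{itemize}
\item The \emph{symbol} map $c+k\star\mapsto c+\sum_{l\geq0}k^{(l)}(0)h^{l+1}$ is a ring homomorphism from $\cS$ onto $\cO$. An operator with zero symbol is called \emph{flat}. It maps $\cV$ into $C^\infty(\R)$, and it is $h$ times a flat operator.
\item A square matrix over $\cS$ with invertible constant term is invertible. Hence, in $\cS'=\cS[h^{-1}]$, each element with nonzero symbol is invertible, and the flat operators form an ideal.
\item The operators with entire kernel form a subring, stable under this matrix inversion. Its only flat element is $0$.
\end{itemize}

We let $(z^\tau f)(t)=f(t-\tau)$. Then $\cN(\cS)$ acts on $\cV$ by locally finite sums. If $f$ vanishes (resp. is smooth) on $(t_*,+\infty)$, then $Af$ vanishes (resp. is smooth) on $(t_*+\deg A,+\infty)$. Moreover, $A-A_0$ is divisible by $h$, so that
\begin{equation}\label{gain}
(A-A_0)f\in H^1_\loc(\R),\qquad A\in\cN(\cS),\quad f\in\cV.
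\end{equation}

We write $\equiv$ for equality modulo smooth functions. Since flat operators are smoothing, $\cN$ acts on $\cV$ modulo smooth functions. In the same way, with $h^{-1}=\partial_t$, the field $\cN(\K)$ acts on the distributions vanishing for large $t$, modulo smooth functions. Elements of $\K$ preserve smoothness on any open interval.

\begin{lemma}\label{kernel}
Equations \eqref{WKB} have an operator solution $\tilde P(x)=P_0(x)+k(x,\cdot)\star$, with $k$ smooth on $[0,1]\times(-\infty,0]$. Its symbol is $P$. If $\Lambda$ is constant and $M$ is entire, $k$ can be taken entire.
\end{lemma}

\begin{proof}
Extend $\Lambda$ and $M$ smoothly to $\R$, constant near $\pm\infty$ and respecting \eqref{speeds}. With $d_{ij}=\lambda_j/(\lambda_j-\lambda_i)$, the equations for $k(x,\sigma)$ are
$$\begin{dcases}
\partial_\sigma k_{ij}+\lambda_id_{ij}\partial_xk_{ij}=d_{ij}(Mk)_{ij},\qquad k_{ij}(x,0)=d_{ij}(MP_0)_{ij}\qquad(i\neq j),\\
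\lambda_j\partial_xk_{jj}=(Mk)_{jj},\qquad k_{jj}(0,\sigma)=0.
\end{dcases}$$
Integrate along the characteristics, up to $\sigma=0$ for $i\neq j$ and up to $x=0$ for $i=j$. This gives an equation $k=k^*+\mathcal Ik$ with $k^*$ smooth.

Take $C>\sup|\lambda_id_{ij}|$. The function $w=|x|+C|\sigma|$ decreases at a uniform rate along all the paths of integration. On a set $\{w\leq r\}$, let $[k]_l$ be the supremum of the derivatives of order $l$, weighted by $e^{-\beta w}$. Parametrizing the paths by $[0,1]$ and differentiating gives
$$[\mathcal Ik]_l\leq\frac{C_l}{\beta}[k]_l+C_l\sum_{l'<l}[k]_{l'},$$
with $C_l$ independent of $\beta$. For any $N$, it follows that $\mathcal I$ is a contraction for the norm $\sum_{l\leq N}\varepsilon^l[\,\cdot\,]_l$, if $\beta$ is large and $\varepsilon$ is small. The unique continuous solution is therefore smooth.

If $\Lambda$ is constant and $M$ is entire, use their entire extensions instead. The paths are segments, and the estimate with $l=0$ applies to holomorphic functions on $\{w<r\}\subset\C^2$. Finally, the symbol of $\tilde P$ solves \eqref{WKB}, so it is $P$.
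\end{proof}

Let $\tilde H$ be defined by \eqref{bseries}--\eqref{defH} with $\tilde P$ in place of $P$. Its entries are in $\cN(\cS)$, its degree is at most $0$, and its symbol is $H$. Introduce the Hilbert spaces
$$\cX_T=\bigl\{X=(v,u)\in L^2(0,T)^{n+q}\ :\ \tilde HX=0\text{ in }(0,+\infty)\bigr\},\qquad \cA=\prod_{j=1}^nL^2(-T_j,0).$$
For $X=(v,u)\in L^2(0,T)^{n+q}$, let $\alpha(X)\in\cA$ be the restriction of $H_0X$ to $t<0$. Its $j$-th component is $v_j(\cdot+T_j)$.

\begin{proposition}\label{delay}
The space $N_T$ of initial states that can be driven to zero in time $T$ is $(J\alpha+\mathcal K)(\cX_T)$, where $J:\cA\to L^2(0,1)^n$ is an isomorphism and $\mathcal K$ is compact. The uncoupled system is null controllable in time $T$ if, and only if, for every $a\in\cA$ there is $X\in L^2(0,T)^{n+q}$ with $H_0X=a$ in $\R$.
\end{proposition}

\begin{proof}
Equations \eqref{WKB} are equivalent to the identity
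$$(\partial_t+\Lambda\partial_x-M)\tilde P=\Lambda\tilde P\Lambda^{-1}(\partial_t+\Lambda\partial_x).$$
The operator $\tilde P$ and its inverse only involve later times. Hence $y=\tilde P\eta$ solves the equations of \eqref{syst} for $t>0$ and vanishes for $t>T$ if, and only if,
$$\eta_j(t,x)=v_j(t+\psi_j(x))\quad\text{for some }v\in L^2(0,T)^n.$$
Here $\psi_j(x)\in[0,T_j]$ is the time taken by the $j$-th characteristic to leave the domain from $x$. We have $\eta(\cdot,1)=(Z_-^{-1}v_-,v_+)$ and $\eta(\cdot,0)=(v_-,Z_+^{-1}v_+)$, so the boundary conditions read $(v,u)\in\cX_T$. The initial state is
$$y(0,x)=P_0(x)\bigl(v_j(\psi_j(x))\bigr)_j-\int_0^Tk(x,-r)\eta(r,x)\,dr.$$
The first term defines $J\alpha$, and the second is an integral operator in $v$ with bounded kernel. For the uncoupled system, $k=0$ and $\tilde H=H_0$.
\end{proof}

\subsection{Removal of compact errors}

We call a time $T$ \emph{admissible} if $\alpha(\cX_T)$ has finite codimension in $\cA$.

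\begin{proposition}\label{compact}
If system \eqref{syst} is null controllable in time $T$, then $T$ is admissible. If $T$ is admissible and \textup{(FH)} holds, the system is null controllable in every time $T'>T$.
\end{proposition}

\begin{proof}
A range of finite codimension is closed, and the property of having such a range is stable under compact perturbations. By Proposition \ref{delay}, $T$ is thus admissible if, and only if, $N_T$ has finite codimension. This proves the first assertion.

For the second, note that the spaces $N_t$ increase with $t$. They are therefore equal to one closed space $N$ of finite codimension on some interval $[t_*,t_*+\delta_*]\subset(T,T')$. Let $S(t)$ be the semigroup of the system with $u=0$, and let $W_\delta$ be the space reachable from zero in time $\delta$. For $0<\delta\leq\delta_*$, the equality $N_{t_*+\delta}=N_{t_*}$ means that
$$y^0\in N\iff S(\delta)y^0\in N+W_\delta.$$
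So $S(\delta)$ induces an injection from $L^2(0,1)^n/N$ into $L^2(0,1)^n/(N+W_\delta)$. Comparing dimensions gives $W_\delta\subset N$, and then $S(\delta)N\subset N$.

If the finite-dimensional space $N^\perp$ were nonzero, its complexification would contain an eigenfunction of the adjoint generator orthogonal to $W_\delta$. By \eqref{green}, this contradicts (FH).
\end{proof}

\section{Method for the minimal control time}\label{sect method}

\subsection{General ideas}

The differentiation of a zero row in \cite[Lemma 2.4]{HO25} corresponds to a division by $h$. It is harmless there because the control absorbs whatever arrives at $x=1$. With fewer controls, these waves come back, and their regularity matters. We therefore carry out the elimination in $h$ and $z$ together, using only operations that are invertible over $\cN$.

\begin{definition}
A matrix $G$ over $\cN$ is \emph{reduced} if $\deg G=0$ and the columns of $\lc G$ are linearly independent over $\K$.
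\end{definition}

Such a matrix has a left inverse of degree $0$ over $\cN(\K)$. Consequently, for every matrix $A$ over $\cN$ and every vector $g$ with entries in $\cV$,
\begin{equation}\label{redprop}
\deg(GA)=\deg A,\qquad Gg\text{ smooth on }(t_*,+\infty)\ \Longrightarrow\ g\text{ smooth on }(t_*,+\infty).
\end{equation}

\begin{lemma}\label{reduction}
For every nonzero matrix $A$ over $\cN$, there is an invertible matrix $V$ over $\cN$ such that $AV=\begin{pmatrix}G&0\end{pmatrix}$ with $G$ reduced. The zero block may be absent.
\end{lemma}

\begin{proof}
A single nonzero column $f$ becomes reduced after multiplication by $z^{-\deg f}$. By induction, it is enough to treat $A=\begin{pmatrix}G&f\end{pmatrix}$, where $G$ is reduced and $f$ is a column. We are done if $f=0$. We are also done if $\lc f$ is independent of the columns of $\lc G$, after multiplying $f$ by $z^{-\deg f}$. Otherwise, $\lc f=(\lc G)c$ for a unique vector $c$ over $\K$, and there are two cases.
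\begin{enumerate}[(a)]
\item If $c$ has entries in $\cO$, replace $f$ by $f-z^{\deg f}Gc$. This lowers its degree.
\item If not, let $c_i$ be an entry of smallest order, and exchange $z^{-\deg f}f$ with the $i$-th column of $G$. The new matrix $G$ is reduced. Since $1/c_i$ and all $c_l/c_i$ are in $\cO$, the $\cO$-module spanned by the columns of $\lc G$ strictly increases.
\end{enumerate}
As $\cO$ is Noetherian, case (b) occurs finitely many times. Suppose that case (a) then occurs forever. The exponents of $f$ remain sums of one of its exponents at that stage and of finitely many exponents of $G$. Only finitely many such sums exceed any given number, so $\deg f\to-\infty$. The successive corrections thus add up to a vector over $\cN$, and one column operation replaces $f$ by $0$.
\end{proof}

The method consists of three steps.
\begin{itemize}
\item \textbf{Step 1: we reduce $H$.} Lemma \ref{reduction} gives
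\begin{equation}\label{HV}
HV=\begin{pmatrix}G&0\end{pmatrix},
\end{equation}
with $G$ reduced, and square because $H$ has rank $n$. We check the condition
\begin{equation}\label{U}\tag{U}
\det(\lc G)_0\neq0.
\end{equation}
It says that $G$ is invertible over $\cN$. Equivalently, $H$ has a right inverse over $\cN$, or again its $n\times n$ minors generate the unit ideal. If \eqref{U} fails, we stop. Otherwise, $V\diag(G^{-1},\Id_q)$ is an invertible matrix $\begin{pmatrix}\Xi&\kappa\end{pmatrix}$ with $H\Xi=\Id_n$ and $H\kappa=0$.

\item \textbf{Step 2: we reduce $\kappa$.} By Lemma \ref{reduction}, we may take $\kappa$ reduced.

\item \textbf{Step 3: we lower the degree of $\Xi$.} As long as $\lc\Xi=(\lc\kappa)c$ for some matrix $c$ over $\cO$, we replace $\Xi$ by $\Xi-z^{\deg\Xi}\kappa c$. This stops: otherwise $\deg\Xi\to-\infty$ as above, whereas $H\Xi=\Id_n$ forces $\deg\Xi\geq0$.
\end{itemize}
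We then define $\Theta\geq0$ and $\rho\in\cN^{q\times(n+q)}$ by
\begin{equation}\label{completion}
\Theta=\deg\Xi,\qquad \begin{pmatrix}H\\\rho\end{pmatrix}=\begin{pmatrix}\Xi&\kappa\end{pmatrix}^{-1}.
\end{equation}

\begin{remark}\label{rem theta}
The number $\Theta$ is the smallest degree of a right inverse of $H$ over $\cN$. Indeed, every right inverse has the form $\Xi+\kappa A$. If its degree were less than $\Theta$, then \eqref{redprop} would give $\lc\Xi=-\lc\kappa\,\lc A$, which Step 3 excludes.

We also record that $\kappa\rho=\Id-\Xi H$. By \eqref{redprop}, this gives $\deg\rho\leq\Theta$, and $\deg(\rho C)=\deg C$ for every matrix $C$ with $HC=0$.
\end{remark}

\subsection{Main result}\label{sect main}

\begin{definition}
Assume \eqref{U}. The \emph{reduced problem} is solvable in time $T$ if, for every $a\in\cA$, there is $X\in L^2(0,T)^{n+q}$ such that
\begin{equation}\label{reduced}
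H_0X=a\ \text{ in }\R,\qquad \rho_0X=0\ \text{ in }(T,+\infty).
\end{equation}
We denote by $T_\rho\in[0,+\infty]$ the infimum of such times.
\end{definition}

Solvability in time $T$ implies solvability in all larger times. By Proposition \ref{delay}, the first equation in \eqref{reduced} is the null control problem for the uncoupled system. The second consists of $q$ linear relations, with constant coefficients, between delayed values of the traces and the control. Only the finitely many terms of $\rho_0$ with positive exponent contribute to it.

Let $I_-$ consist of the last $\min\{m,p+q\}$ indices of $\{1,\ldots,m\}$, and $I_+$ of the first $\min\{m,p\}$ indices of $\{m+1,\ldots,n\}$. These are the slowest components in each direction. Our two alternative assumptions are the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\Lambda$ is constant and the entries of $M$ are entire functions.
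\item The matrices $\bQ$ and $\begin{pmatrix}\bR&\bB\end{pmatrix}$ have full row rank over $\K$, once we delete the rows and columns of the state components outside $I_-\cup I_+$.
\end{enumerate}

\begin{theorem}\label{main}
If \textup{(FH)} or \eqref{U} fails, then $\Tinf=+\infty$. If both hold, then $\Tinf\geq\max\{\Theta,T_\rho\}$. If, in addition, \textup{(A1)} or \textup{(A2)} holds, then
$$\Tinf=\max\{\Theta,T_\rho\}.$$
\end{theorem}

\begin{remark}
Assumption (A2) is verified by finding a nonzero Taylor coefficient in a maximal minor of each of the two matrices. For example, let $m=p$ and $Q=R=0$. Then (A2) holds if the entries $m_{ij}/(\lambda_i-\lambda_j)$ form an invertible matrix at $x=0$ for $j\leq m<i$, and at $x=1$ for $i\leq m<j$. If $B=\Id_m$, (A2) only asks that the first $\min\{m,p\}$ rows of $\bQ$ be independent.
\end{remark}

\subsection{Proof of the lower bound}

Let $T$ be admissible. By Proposition \ref{compact}, it suffices to show that \eqref{U} holds, that $T\geq\Theta$, and that the reduced problem is solvable in time $T$.

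For $X\in\cX_T$, put $f=\tilde HX$. It vanishes on $(0,+\infty)$, and $f-\alpha(X)\in H^1_\loc(-\infty,0)$ by \eqref{gain}. For a nonzero real row $\zeta$ and $\delta>0$, the space of $a\in\cA$ with $\zeta a\in H^1_\loc(-\delta,0)$ has infinite codimension. Since $T$ is admissible, the following is therefore impossible:
\begin{equation}\label{imposs}
\zeta f\in H^1_\loc(-\delta,0)\quad\text{for every }X\in\cX_T.
\end{equation}

\begin{enumerate}[1)]
\item \emph{Condition \eqref{U}.} By \eqref{HV}, $f\equiv Gw$ for some $w\in\cV^n$. By \eqref{redprop}, $w$ is smooth on $(0,+\infty)$. Choose $\delta>0$ with $\deg(G-\lc G)\leq-\delta$. Then $f\equiv(\lc G)w$ on $(-\delta,0)$. If \eqref{U} failed, there would be a real row $\zeta\neq0$ such that $\zeta\lc G$ is divisible by $h$. This would give \eqref{imposs}.

\item \emph{The inequality $T\geq\Theta$.} By \eqref{completion},
$$X\equiv\Xi f+\kappa g,\qquad g\equiv\rho X,\quad g\in\cV^q.$$
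Both $X$ and $\Xi f$ are smooth after time $\max\{T,\Theta\}$, and so is $g$ by \eqref{redprop}. Suppose that $T<\Theta$, and apply $z^{-\Theta}$. For some $\delta>0$ independent of $X$, we obtain
\begin{equation}\label{top}
(\lc\Xi)f+(\lc\kappa)z^{-\Theta}g\equiv0\quad\text{on }(-\delta,0).
\end{equation}

By the Smith normal form, there are invertible matrices $U,U'$ over $\cO$ such that
$$U(\lc\kappa)U'=\begin{pmatrix}\diag(h^{d_1},\ldots,h^{d_q})\\0\end{pmatrix}.$$
Put $d_l=+\infty$ for $l>q$. By Step 3, for some $l$, the $l$-th row of $U\lc\Xi$ has order $e<d_l$. Let $\xi$ be $h^{-e}$ times the $l$-th row of $U$. Then $\xi\lc\kappa$ has entries in $h\cO$, while $\xi\lc\Xi$ has entries in $\cO$ and a nonzero constant term $\zeta$. Applying $\xi$ to \eqref{top} gives \eqref{imposs}. Hence $T\geq\Theta$.

\item \emph{The reduced problem.} We now know that $g$ is smooth on $(T,+\infty)$. By \eqref{gain}, $\rho_0X\in H^1_\loc(T,+\infty)$ for every $X\in\cX_T$. By the closed graph theorem, $X\mapsto\rho_0X$ is thus compact from $\cX_T$ to $L^2(I)^q$, for each compact interval $I\subset(T,+\infty)$.

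Since $T$ is admissible, there is a bounded operator $\mathcal E:\cA\to\cX_T$ such that $\alpha\mathcal E-\Id$ has finite rank. We complexify all the spaces. By Dirichlet's approximation theorem, there are $\omega_k\to+\infty$ with $e^{i\omega_k\tau}\to1$ for every $\tau\in\Gamma$. Given a real $a\in\cA$, put $a_k=e^{i\omega_kt}a$ and $X_k=\mathcal Ea_k$. Both sequences tend weakly to zero. Therefore,
$$H_0X_k-a_k\to0\ \text{ in }L^2_\loc(\R),\qquad \rho_0X_k\to0\ \text{ in }L^2_\loc(T,+\infty).$$
For the first limit, note that the expression equals $(\alpha\mathcal E-\Id)a_k$ for $t<0$ and $(H_0-\tilde H)X_k$ for $t>0$.

A subsequence of the bounded sequence $Y_k=e^{-i\omega_kt}X_k$ converges weakly to some $Y\in L^2(0,T)^{n+q}$. For $\tau\in\Gamma$,
$$e^{-i\omega_kt}z^\tau X_k=e^{-i\omega_k\tau}z^\tau Y_k\rightharpoonup z^\tau Y.$$
All the sums involved are locally finite, so the real part of $Y$ solves \eqref{reduced}. \qed
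\end{enumerate}

\subsection{Proof of the upper bound}

We first realize the formal identities by exact ones. This is the only place where (A1) or (A2) is used.

\begin{lemma}\label{lift}
Assume \eqref{U}, and either \textup{(A1)} or \textup{(A2)}. There are matrices $\tilde\Xi,\tilde\kappa$ over $\cN(\cS)$, with symbols $\Xi,\kappa$, such that
$$\tilde H\tilde\Xi=\Id_n,\qquad\tilde H\tilde\kappa=0,\qquad\deg\tilde\Xi\leq\max\{\Theta,\Tmax\},\qquad\deg\tilde\kappa\leq0.$$
\end{lemma}

\begin{proof}
It is enough to find a matrix $Y$ over $\cN(\cS')$ with
\begin{equation}\label{Y}
\tilde HY=\Id_n,\qquad\deg(Y\tilde H)\leq0,\qquad\deg Y\leq\max\{\Theta,\Tmax\}.
\end{equation}
Indeed, lift each nonzero coefficient of $\Xi$ and $\kappa$ to $\cS$. This gives matrices $\Xi'$ and $\kappa'$ of the same degrees. Set
$$\tilde\Xi=\Xi'+Y(\Id_n-\tilde H\Xi'),\qquad\tilde\kappa=\kappa'-Y\tilde H\kappa'.$$
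The corrections have flat coefficients, which belong to $\cS$. All the required properties then follow from \eqref{Y}.

\begin{itemize}
\item Assume (A1). The coefficients of every minor of $\tilde H$ have entire kernels, so every minor has the same degree as its symbol. Choose an $n\times n$ submatrix whose determinant has the largest degree. This determinant is invertible in $\cN(\cS')$. Let $Y$ be the inverse of the submatrix, completed by zero rows.

By Cramer's rule, the nonzero entries of $Y\tilde H$ are, up to sign, $n\times n$ minors divided by the chosen one. Hence $\deg(Y\tilde H)\leq0$. The nonzero entries of $Y$ are also quotients of minors, so $Y$ has the same degree as its symbol $\hat Y$. Since $\hat Y=(\hat YH)\Xi$, this degree is at most $\Theta$.

\item Assume (A2), and write $\tilde H=\begin{pmatrix}Z^{-1}&0\end{pmatrix}-C$, with $C$ over $\cS$. Let $i\notin I_-\cup I_+$. If $i>m$, then $p>m$ and the rows $I_+$ of $\bQ$ form a square matrix, invertible over $\K$. If $i\leq m$, then $m>p+q$ and the same holds for the rows $I_-$ of $\begin{pmatrix}\bR&\bB\end{pmatrix}$. In both cases, the $i$-th row of $C$ is an $\cS'$-linear combination of rows $l\in I_-\cup I_+$ with $T_l>T_i$.

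Subtract the corresponding combination of rows of $\tilde H$ from its $i$-th row, and multiply the result by $z^{T_i}$. The new row is $e_i^{\mathsf T}$ plus terms of negative degree. Doing so for each such $i$ gives $W\tilde H$, where $W$ is invertible and $\deg W\leq\Tmax$.

The matrix $W\tilde H$ has degree $0$. By (A2), the symbol of its leading coefficient has rank $n$. It thus has a right inverse $Y'$ of degree $0$, and $Y=Y'W$ satisfies \eqref{Y}. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $T\geq\Theta$ be a time in which the reduced problem is solvable. By Proposition \ref{compact}, we only have to show that $T$ is admissible. The first equation in \eqref{reduced} prescribes $v_j$ arbitrarily on $(0,T_j)$, so $T\geq\Tmax$.

The solution $X^0$ to \eqref{reduced} of least norm depends linearly and continuously on $a$. Put $g=\rho_0X^0$. It vanishes on $(T,+\infty)$, and $X^0=\Xi_0a+\kappa_0g$ by \eqref{completion}. Define
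$$X^1=\tilde\Xi a+\tilde\kappa g.$$
By Lemma \ref{lift}, $X^1$ vanishes on $(T,+\infty)$ and $\tilde HX^1=a$, which is zero for $t>0$. Since $\deg\tilde H\leq0$, the restriction $X$ of $X^1$ to $(0,T)$ belongs to $\cX_T$. By \eqref{gain}, the map $a\mapsto X-X^0$ is bounded into $H^1(0,T)^{n+q}$. As $\alpha(X^0)=a$, the map $a\mapsto\alpha(X)$ is a compact perturbation of the identity. Its range has finite codimension.
\end{proof}

\section{The minimal time of the reduced problem}\label{sect reduced}

Let $L$ be the largest degree of an $n\times n$ minor of $ZH$. These minors are finite sums with nonnegative exponents, and
$$0\leq L\leq T_1+\cdots+T_n.$$

\begin{theorem}\label{bounds}
Assume \textup{(A1)} or \textup{(A2)}. Then $\Tinf<+\infty$ if, and only if, \textup{(FH)} and \eqref{U} hold and the uncoupled system is null controllable in some time. In that case,
$$\max\{\Theta,L/q\}\leq\Tinf\leq\max\{\Theta,L\}.$$
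In particular, a finite $\Tinf$ equals $\max\{\Theta,L\}$ if $q=1$, and equals $\Theta$ if $\Theta\geq L$.
\end{theorem}

\begin{proof}
The three conditions are necessary by Theorem \ref{main} and Proposition \ref{delay}. We now assume them.
\begin{enumerate}[1)]
\item \emph{Upper bound.} Each choice of $n+1$ columns of $ZH$ gives a vector in the kernel of $H$, whose nonzero entries are signed $n\times n$ minors of $ZH$. Let $C$ be the matrix with these vectors as columns. Its exponents lie in $[0,L]$. By Cramer's rule, the product of any kernel vector by any $n\times n$ minor is a combination of the columns of $C$. Since the minors generate the unit ideal, $\kappa=CA$ for some matrix $A$ over $\cN$.

Let $a\in\cA$. By Proposition \ref{delay}, $H_0X=a$ has a solution $X\in L^2(0,T')^{n+q}$ for some $T'$. Then $X=\Xi_0a+C_0g$, with $g=A_0\rho_0X$. Put
$$X'=X-C_0(g\mathbf 1_{t>0})=\Xi_0a+C_0(g\mathbf 1_{t<0}).$$
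The first expression vanishes for $t<0$, and the second for $t>\max\{\Theta,L\}$. We have $H_0X'=a$. Finally, $\rho_0X'=(\rho C)_0(g\mathbf 1_{t<0})$ vanishes for $t>L$ by Remark \ref{rem theta}. So the reduced problem is solvable in time $\max\{\Theta,L\}$.

\item \emph{Lower bound.} Let $T\geq\Theta$ be a time in which the reduced problem is solvable. We show that $qT\geq L$. Let
$$d=\det\begin{pmatrix}H\\\rho\end{pmatrix}.$$
By Jacobi's identity, each $n\times n$ minor of $H$ is $\pm d$ times the complementary $q\times q$ minor of $\kappa$. Since $\kappa$ is reduced and $d$ is a unit,
$$\deg d_0=\deg d=L-(T_1+\cdots+T_n).$$

Let $0<\varepsilon<\min_jT_j$ and $\varphi=\mathbf 1_{(-\varepsilon,0)}$. We form a square matrix $\mathbf X$ of compactly supported functions. For $j\leq n$, its $j$-th column solves \eqref{reduced} with $a=z^{\varepsilon-T_j}\varphi e_j$. For $l\leq q$, its $(n+l)$-th column is $\varphi e_{n+l}$ plus a solution to \eqref{reduced} with $a=-H_0(\varphi e_{n+l})\in\cA$. Then
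$$\begin{pmatrix}H_0\\\rho_0\end{pmatrix}\mathbf X=\begin{pmatrix}z^\varepsilon Z^{-1}\varphi&0\\ *&\mathbf g\end{pmatrix},$$
where $\mathbf g$ vanishes after $T$ because $\deg\rho\leq\Theta\leq T$.

Take determinants in the convolution algebra of distributions vanishing for large $t$, and multiply by $d_0^{-1}$. It follows that $\det\mathbf X$ vanishes after $n\varepsilon+qT-L$. By construction, it also vanishes before $-q\varepsilon$.

However, $\det\mathbf X\neq0$. To see this, replace $\rho_0$ above by $\begin{pmatrix}0&\Id_q\end{pmatrix}$. The block $\mathbf g$ becomes $\varphi\,\Id_q$ plus $L^2$ functions supported in $[0,T]$. The Laplace transforms of both diagonal blocks are then invertible for large real $s$. We conclude that $qT\geq L-(n+q)\varepsilon$, and we let $\varepsilon\to0$. \qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{comm}
Assume \eqref{U} and $\Gamma=\tau\Z$ for some $\tau>0$. Then $T_\rho=N\tau$, where $N$ is the least positive integer such that each of the finite real linear systems
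$$H_0X=z^{-l\tau}e_j,\qquad\deg(\rho_0X)<N\tau\qquad(1\leq j\leq n,\quad1\leq l\leq T_j/\tau)$$
has a solution $X=\sum_{k=0}^{N-1}X_kz^{k\tau}$ with $X_k\in\R^{n+q}$. If no $N\leq\max\{\Theta,L\}/\tau$ has this property, then $T_\rho=+\infty$.
\end{proposition}

\begin{proof}
Write $a_j=\sum_lz^{-l\tau}a_{jl}$ with $a_{jl}\in L^2(0,\tau)$. Applying the polynomial solutions to the $a_{jl}$ and summing, we solve \eqref{reduced} in time $N\tau$.

Conversely, suppose that \eqref{reduced} is solvable in a time $T\in[N\tau,(N+1)\tau)$. Take $a=z^{-l\tau}\mathbf 1_{(0,\tau)}e_j$. For almost every $t_*\in(T-N\tau,\tau)$, the values of a solution on $t_*+\tau\Z$ solve the finite system.

Finally, if $T_\rho<+\infty$, the uncoupled system is null controllable. Part 1) of the previous proof, which does not use (A1) or (A2), gives $T_\rho\leq\max\{\Theta,L\}$.
\end{proof}

\section{Summary and applications}\label{sect app}

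Under (A1) or (A2), the procedure is the following.
\begin{itemize}
\item Compute $\bQ,\bR,\bB$ from the recursion \eqref{WKB} and form $H$.
\item Apply Step 1. If \eqref{U} or (FH) fails, then $\Tinf=+\infty$.
\item Otherwise, Steps 2 and 3 give $\Theta$ and $\rho$, and $\Tinf=\max\{\Theta,T_\rho\}$.
\end{itemize}

\subsection{Constant coefficients}

For constant coefficients, condition \eqref{U} is a consequence of (FH).

\begin{theorem}\label{const}
Let $\Lambda$ and $M$ be constant. System \eqref{syst} is null controllable in some time if, and only if, \textup{(FH)} holds and the uncoupled system is null controllable in some time. If $R=0$, this is equivalent to \textup{(FH)} alone.
\end{theorem}

\begin{proof}
If $R=0$, the uncoupled system with $u=0$ is at rest after time $T_m+T_{m+1}$. By Theorem \ref{bounds}, it remains to prove that (FH) fails if \eqref{U} does.
\begin{enumerate}[1)]
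\item For small $h\in\C$, the matrix $\Lambda^{-1}(hM-\Id)$ has simple eigenvalues $-1/\lambda_j+h\theta_j(h)$. Let $\pi_j(h)$ be the corresponding eigenvector with $j$-th entry $1$. Both $\theta_j$ and $\pi_j$ are holomorphic. By uniqueness in \eqref{WKB}, the $j$-th column of $P(x)$ is $e^{x\theta_j(h)}\pi_j(h)$. Hence the entries of $H$ lie in the subring $\cN_c\subset\cN$ of series $f=\sum f_{k,\tau}h^kz^\tau$ such that
$$\|f\|_{r,A}=\sum|f_{k,\tau}|r^ke^{A\tau}<+\infty$$
for some $r,A>0$. This condition persists when $r$ decreases or $A$ increases.

\item The ring $\cN_c$ is Euclidean with respect to the order of the leading coefficient. This is a Weierstrass division. Up to a unit, a nonzero element is $D=h^b-D'$ with $\deg D'<0$. For $f\in\cN_c$, let $\Pi f$ be obtained by discarding the powers $h^k$ with $k<b$ and dividing by $h^b$. Then $\|\Pi f\|_{r,A}\leq r^{-b}\|f\|_{r,A}$. For fixed small $r$, we have $\|D'\|_{r,A}\to0$ as $A\to+\infty$.

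The equation $g=\Pi(f+D'g)$ is therefore solved by a Neumann series. It converges in norm and the degrees of its terms tend to $-\infty$, so $g\in\cN_c$. The remainder $f-Dg$ only contains powers $h^k$ with $k<b$, as required.

The $n\times n$ minors of $H$ thus generate a principal ideal of $\cN_c$, with a generator $D=h^b-D'$ as above. If \eqref{U} fails, then $b\geq1$. Moreover, $D_0\neq0$ because $D$ divides $\Delta$.

\item Let $\Phi(s)$ be the value of $D$ at $h=1/s$, $z^\tau=e^{-s\tau}$. For large $A$, it is holomorphic and bounded near the half-plane $\operatorname{Re}s\leq-A$. We claim that it has a zero in this half-plane.

If $A$ is large enough, the leading term of $D_0$ dominates the others on the line $\operatorname{Re}s=-A$, so $|D_0|$ has a positive lower bound there. Also, $\Phi-D_0\to0$ at infinity on this line. If $\Phi$ had no zero, then, for a large constant $C$, the function $C-\log|\Phi|$ would be positive and harmonic, with bounded continuous boundary values. By the Poisson representation, it would be the sum of a bounded function and a multiple of $\operatorname{Re}s$. This contradicts $\Phi(s)\sim s^{-b}$ as $s\to-\infty$ on the real axis.

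\item At such a zero, with $A$ large, all the $n\times n$ minors of $H$ vanish. The solutions to $sY+\Lambda Y'=MY$ are $Y=P(x)(e^{s\psi_j(x)}v_j)_j$, with $h=1/s$ and $v\in\C^n$. Hence the map
$$(Y,u)\mapsto\bigl(Y_-(1)-RY_+(1)-Bu,\ Y_+(0)-QY_-(0)\bigr)=\diag(E_-,E_+)H\begin{pmatrix}v\\u\end{pmatrix}$$
is not onto $\C^n$. Let $(\xi_-,\xi_+)\neq0$ annihilate its range, so that $\xi_-B=0$. Let $\chi$ solve the ODE in \eqref{adj} with $\chi(1)=(\xi_-,-\xi_-R)$. Since $\chi Y$ is constant for every $Y$, we get $\chi(0)=(\xi_+Q,-\xi_+)$. Thus $\chi\neq0$ violates (FH). \qedhere
\end{enumerate}
\end{proof}

\subsection{Result for $m+1$ systems with one missing control}

Let $p=1$, $m\geq2$ and $q=m-1$, so that $n=m+1$. We take
\begin{equation}\label{m1data}
R=0,\qquad B=\begin{pmatrix}\Id_{m-1}\\0\end{pmatrix},\qquad Q=\begin{pmatrix}0&\cdots&0&1\end{pmatrix},\qquad m_{mn}(1)\neq0.
\end{equation}
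The components $y_m$ and $y_n$ form a loop with round trip time $\ell=T_m+T_n$. The controls reach it only through $M$. For $i<m$, let $\mu_i$ be the order of $P_{ni}(0)-P_{mi}(0)$, and let $\nu_i$ be the order of $P_{mi}(1)$. These orders are at least $1$ and may be infinite.

\begin{proposition}\label{m1}
Assume \eqref{m1data} and \textup{(FH)}. Then
$$\Tinf=\min_{i<m}\,\min\{T_m+\mu_i\ell,\ T_i+\nu_i\ell\}.$$
\end{proposition}

\begin{proof}
The series $P_{mn}(1)$ has order one. Since $\bQ\neq0$ and $\det\begin{pmatrix}F_-&B\end{pmatrix}=\pm P_{mn}(1)$, assumption (A2) holds.
\begin{enumerate}[1)]
\item \emph{Computation of $\Theta$.} Let $\cN^\circ$ be the subring of series of degree at most $0$. By Remark \ref{rem theta}, $\Theta$ is the least $\theta\geq0$ in $\Gamma$ such that $z^{-\theta}$ annihilates the cokernel of $H$ over $\cN^\circ$. Condition \eqref{U} fails if there is no such $\theta$.

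The first $m-1$ rows of $\diag(E_-,E_+)H$ contain the controls with coefficient $-\Id$. The last two rows, applied to $(v,u)$, give
$$\sum_{i\leq m}P_{mi}(1)z^{-T_i}v_i+P_{mn}(1)v_n,\qquad
\sum_{i\leq m}(P_{ni}-P_{mi})(0)v_i+(P_{nn}-P_{mn})(0)z^{-T_n}v_n.$$
The coefficient of $v_m$ in the second expression is a unit of $\cO$. Eliminating $u$ and $v_m$ leaves one row, $\sum_{i<m}D_iv_i+D_nv_n$. Up to a common unit,
$$D_n=z^{-\ell}-\hat h,\qquad D_i=\varepsilon_ih^{\nu_i}z^{-T_i}+\varepsilon_i'h^{\mu_i}z^{-T_m},$$
where $\hat h\in\cO$ has order one, $\varepsilon_i,\varepsilon_i'$ are units of $\cO$, and $h^\infty=0$. The cokernel is $\cN^\circ/(D_1,\ldots,D_{m-1},D_n)$.

We have $\cO=\R[[\hat h]]$. The substitution $\hat h=z^{-\ell}$ identifies $\cN^\circ/(D_n)$ with the series of degree at most $0$ in the field $\cN(\R)$. It sends $D_i$ to a series $d_i$ with
$$\deg d_i=-\min\{T_m+\mu_i\ell,\ T_i+\nu_i\ell\}.$$
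The leading terms cannot cancel, since $0<T_m-T_i<\ell$. If all the $d_i$ are zero, \eqref{U} fails and $\Tinf=+\infty$. Otherwise, $\Theta=-\deg d_j$, where $j$ maximizes $\deg d_j$. Note that $\Theta\geq T_j+\ell$.

\item \emph{The reduced problem is solvable in time $\Theta$.} Any vector $(v_i)_{i<m}$ over $\cN^\circ$ with $\sum_{i<m}D_iv_i\in D_n\cN^\circ$ extends to a vector of degree at most $0$ in the kernel of $H$. Let $C$ be the matrix whose $j$-th column extends $D_ne_j$, and whose $i$-th column extends $e_i-(d_i/d_j)e_j$ for $i\neq j$.

Given $a\in\cA$, put $X=\Xi_0a+C_0g$. Its first $m-1$ components are
$$v_i=(\Xi_0a)_i+g_i\quad(i\neq j),\qquad v_j=(\Xi_0a)_j+z^{-\ell}g_j-\sum_{i\neq j}\frac{d_i}{d_j}g_i.$$
We can choose $g_i$ vanishing after $T_i$ for $i\neq j$, and then $g_j$ vanishing after $T_j+\ell$, so that $v_i=z^{T_i}a_i$ on $(-\infty,T_i)$ for all $i<m$. The equation $H_0X=a$ then gives $u=0$ for $t<0$, as well as $v_m=z^{T_m}a_m$ and $v_n=z^{T_n}(a_n+v_m)$. So $X=0$ for $t<0$.

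Finally, $g$ vanishes after $\Theta$. So do $X$ and $\rho_0X=(\rho C)_0g$, by Remark \ref{rem theta}. Thus $T_\rho\leq\Theta$, and Theorem \ref{main} applies. \qedhere
\end{enumerate}
\end{proof}

\subsection{A detailed example}\label{sect example}

Fix constant speeds $\lambda_1<\lambda_2<0<\lambda_3$ and consider
\begin{equation}\label{ex}
\begin{dcases}
\partial_ty_1+\lambda_1\partial_xy_1=0, & y_1(t,1)=u(t),\\
\partial_ty_2+\lambda_2\partial_xy_2=c\,y_3, & y_2(t,1)=0,\\
\partial_ty_3+\lambda_3\partial_xy_3=c\,\gamma(x)y_1, & y_3(t,0)=y_2(t,0),
\end{dcases}
\end{equation}
where $\gamma\geq0$ is smooth and not identically zero. The time $T_2+T_3$ suffices if $c=0$. By \cite{Rus78}, it also suffices for any $c$ if $y_2(t,1)$ is a second control.

\begin{proposition}\label{example}
For all $c\neq0$ outside a countable set depending on $\gamma$, system \eqref{ex} satisfies \textup{(FH)}. For such $c$:
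\begin{itemize}
\item if $\gamma(x)=x^k(1-x)^k$ with $k\geq0$ an integer, then
$$\Tinf=T_2+(k+1)(T_2+T_3);$$
\item if $\gamma$ vanishes to infinite order at $0$ and $1$, then $\Tinf=+\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
A nonzero solution to \eqref{adj} has $\chi_2\neq0$. After normalization,
$$\chi_2=e^{-sT_2x},\qquad\chi_3=-c\,\omega(x,s),\qquad\omega(x,s)=T_2\int_x^1e^{sT_3(x-\xi)-sT_2\xi}\,d\xi.$$
The conditions $\chi_2(0)+\chi_3(0)=0$ and $\chi_1(0)=\chi_1(1)=0$ become
$$c\,\omega(0,s)=1,\qquad\int_0^1e^{sT_1x}\gamma(x)\omega(x,s)\,dx=0.$$
The last integral is an entire function of $s$, independent of $c$ and positive on $\R$. It has countably many zeros, and each of them excludes at most one value of $c$.

Next, \eqref{WKB} gives $P_{11}=1$ and
$$P_{31}=\sum_{l\geq0}b_l\gamma^{(l)}h^{l+1},\qquad P_{21}=\sum_{l\geq0}b_l'\gamma^{(l)}h^{l+2},$$
with constants $b_l\neq0$ and $b_l'$. In the first case, $\mu_1=k+1$ and $\nu_1\geq k+2$. In the second, $\mu_1=\nu_1=+\infty$. We conclude by Proposition \ref{m1}.
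\end{proof}

\begin{remark}
The formula has a simple interpretation. A wave in the loop gains one derivative on each round trip, whereas the control enters the loop with $k+1$ derivatives. One has to wait until the wave is as regular as the waves the control can create. In \cite[Proposition 5.3]{HO25}, by contrast, the order of vanishing only serves to select one of finitely many values of $\Tinf$. The second case shows that Theorem \ref{const} is false for smooth coefficients, so \eqref{U} cannot be omitted from Theorem \ref{bounds}.
\end{remark}

\begin{thebibliography}{CFMS23}

\bibitem[BC16]{BC16} G. Bastin and J.-M. Coron, \emph{Stability and boundary stabilization of 1-D hyperbolic systems}, Birkh\"auser, 2016.

\bibitem[Bir08]{Bir08} G. D. Birkhoff, \emph{On the asymptotic character of the solutions of certain linear differential equations containing a parameter}, Trans. Amer. Math. Soc. \textbf{9} (1908), 219--231.

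\bibitem[CFMS23]{CFMS23} Y. Chitour, S. Fueyo, G. Mazanti and M. Sigalotti, \emph{Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems}, arXiv:2310.04088.

\bibitem[CN19]{CN19} J.-M. Coron and H.-M. Nguyen, \emph{Optimal time for the controllability of linear hyperbolic systems in one-dimensional space}, SIAM J. Control Optim. \textbf{57} (2019), 1127--1156.

\bibitem[CN21]{CN21} J.-M. Coron and H.-M. Nguyen, \emph{Null-controllability of linear hyperbolic systems in one dimensional space}, Systems Control Lett. \textbf{148} (2021), 104851.

\bibitem[DO18]{DO18} M. Duprez and G. Olive, \emph{Compact perturbations of controlled systems}, Math. Control Relat. Fields \textbf{8} (2018), 397--410.

\bibitem[For75]{For75} G. D. Forney, \emph{Minimal bases of rational vector spaces, with applications to multivariable linear systems}, SIAM J. Control \textbf{13} (1975), 493--520.

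\bibitem[HO21]{HO21} L. Hu and G. Olive, \emph{Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls}, J. Math. Pures Appl. \textbf{148} (2021), 24--74.

\bibitem[HO22]{HO22} L. Hu and G. Olive, \emph{Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix}, J. Differential Equations \textbf{336} (2022), 654--707.

\bibitem[HO25]{HO25} L. Hu and G. Olive, \emph{A method to determine the minimal null control time of 1D linear hyperbolic balance laws}, arXiv:2503.13186.

\bibitem[HO26a]{HO26a} L. Hu and G. Olive, \emph{Minimal null control time of some 1D linear hyperbolic balance laws with constant coefficients and properties of related kernel equations}, arXiv:2609.11118.

\bibitem[HO26b]{HO26b} L. Hu and G. Olive, \emph{Control of 1D first-order linear hyperbolic systems: a brief survey}, arXiv:2610.00139.

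\bibitem[HOX26]{HOX26} L. Hu, G. Olive and Z. Xin, \emph{Minimal control time of some 1D first-order linear hyperbolic systems with row rank deficient boundary coupling matrix}, arXiv:2610.00140.

\bibitem[OP88]{OP88} A. W. Olbrot and L. Pandolfi, \emph{Null controllability of a class of functional differential systems}, Internat. J. Control \textbf{47} (1988), 193--208.

\bibitem[Rus78]{Rus78} D. L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. \textbf{20} (1978), 639--739.

\bibitem[Wec82]{Wec82} N. Weck, \emph{A remark on controllability for symmetric hyperbolic systems in one space dimension}, SIAM J. Control Optim. \textbf{20} (1982), 1--8.

\bibitem[WM10]{WM10} F. Woittennek and H. Mounier, \emph{Controllability of networks of spatially one-dimensional second order PDEs---an algebraic approach}, SIAM J. Control Optim. \textbf{48} (2010), 3882--3902.

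\end{thebibliography}

\end{document}
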